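# ON THE LOSS OF MINIMAXITY WHEN A MINIMAX PRIOR IS TRANSFERRED TO GENERAL QUADRATIC LOSS

Claude

*Autonomous unpublished manuscript*

Let $X\sim N_p(\theta,\Sigma)$, with $p\ge3$ and $\Sigma$ known, and let the loss be $(\delta-\theta)'Q(\delta-\theta)$. A rescaling of the marginal transfers Bayes estimators for $\Sigma=Q=I$ to Bayes estimators for general positive definite $\Sigma$ and $Q$. Strawderman (2003) proved that the result is minimax if the square root of the marginal is superharmonic, and stated that minimaxity for $\Sigma=Q=I$ is enough. We show that it is not. In every dimension there is a scale mixture of normals whose Bayes estimator is admissible and minimax, but none of whose nontrivial Bayes transfers is minimax. We then study the largest factor by which a Bayes transfer of a Bayes minimax estimator can exceed the minimax risk. As $p\to\infty$, this factor is $1+(1+o(1))\sqrt{9\log p/(8p)}$ for scale mixtures of normals, and it tends to $81/64$ for spherically symmetric priors. For arbitrary priors it is always below 12 and asymptotically at least $4/3$.

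*AMS subject classifications:* 62C20, 62C10, 62C15.
*Keywords and phrases:* Stein estimation; minimaxity; hierarchical priors; superharmonicity.

## 1. Introduction

Let $X\sim N_p(\theta,\Sigma)$, $p\ge3$, and let $L(\theta,d)=(d-\theta)'Q(d-\theta)$, where $\Sigma$ and $Q$ are known and positive definite. The minimax risk is $\operatorname{tr}\Sigma Q$. We call $\Sigma=Q=I$ the *standard case*.

A prior is a nonzero measure $\pi$ whose marginal $m(y)=\int\exp(-\|y-\xi\|^2/2)\,\pi(d\xi)$ is finite everywhere. In the standard case its (generalized) Bayes estimator is $\delta(y)=y+g(y)$, where $g=\nabla\log m$. We call $\pi$ a *minimax prior* if this estimator is minimax. The same formula defines a pseudo-Bayes estimator for any smooth positive pseudo-marginal $m$ (Bock, 1988).

For $c>0$ put $B=c\Sigma Q\Sigma$. The *transfer* of $\delta$ is the estimator associated with $m(B^{-1/2}X)$:
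$$\delta^*(X)=X+\Sigma B^{-1/2}g(B^{-1/2}X).$$
Let $\nu_{\min}$ and $\nu_{\max}$ be the extreme eigenvalues of $\Sigma Q$. If $c\ge1/\nu_{\min}$, then $\delta^*$ is Bayes for the prior
$$\theta\mid\xi\sim N_p(B^{1/2}\xi,\,B-\Sigma),\qquad \xi\sim\pi,$$
and we call it a *Bayes transfer*.

The main example is a *scale mixture*, where $\xi\mid\lambda\sim N_p(0,(\lambda^{-1}-1)I)$ and $\lambda$ has a mixing measure $h$ on $(0,1]$. Then $\theta\mid\lambda\sim N_p(0,(c/\lambda)\Sigma Q\Sigma-\Sigma)$, which is the hierarchy of Berger (1976).

Strawderman (2003, Theorems 3.2 and 4.1) proves that $\delta^*$ is minimax when $\sqrt m$ is superharmonic. He also states that minimaxity in the standard case suffices, for mixing distributions in his Example 4.1(b) and for all (pseudo-) marginals in conclusion (a) of his Section 5. Our purpose is to show that this extension fails, and to measure by how much. Define
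$$\Gamma_p=\sup\frac{R(\theta,\delta^*)}{\operatorname{tr}\Sigma Q},$$
where the supremum is over all minimax priors, all $\Sigma,Q,\theta$, and all $c\ge1/\nu_{\min}$. Let $\Gamma_p^{\rm sph}$ and $\Gamma_p^{\rm mix}$ be the corresponding suprema for spherically symmetric priors and for scale mixtures. The stated extension would make all three equal to one.

In Section 2, we show that $1<\Gamma_p^{\rm mix}\le\Gamma_p^{\rm sph}\le\Gamma_p<12$ for every $p\ge3$. Section 3 collects some estimates for large $p$. In Sections 4 and 5, we prove that, as $p\to\infty$,
$$\Gamma_p^{\rm sph}\to\frac{81}{64},\qquad \Gamma_p^{\rm mix}-1\sim\sqrt{\frac{9\log p}{8p}}.$$

Throughout, $Z\sim N_p(0,I)$, $s=\|y\|^2$, and $\|\cdot\|_k$ is the $L^k$ norm of a random quantity. The letters $K$ and $\varepsilon$ denote positive constants that may change from line to line. From Section 3 on, they do not depend on $p$, and $p$ is taken to be large.

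For sufficient conditions for minimaxity based on the unbiased estimate of risk, see Efron and Morris (1976), Stein (1981), Fourdrinier, Strawderman and Wells (1998, 2025), Tan (2015), and Bhagwat, Strawderman and George (2026). George, Liang and Xu (2006) rescale mixture priors by a scalar, again under superharmonicity. We know of no earlier bounds for the transfer that assume only minimaxity. Our examples use the priors of Strawderman (1971) as tails and add marginals as in George (1986). The link between bounded risk and boundedness of $g$, used in Lemma 2.1(b), goes back to Brown (1971).

The principal new results are Theorems 2.2(a), 4.1 and 5.1.

## 2. The Case of a Fixed Dimension

We begin with a canonical form. Put
$$C=B^{-1/2}\Sigma B^{-1/2},\quad \mu=B^{-1/2}\theta,\quad Y=\mu+C^{1/2}Z,\quad S=\|Y\|^2,\quad T=\operatorname{tr}C^{-1}.$$
Every positive definite $C$ arises, since we may take $\Sigma=I$ and $cQ=C^{-1}$. Bayes transfers correspond to $C\le I$, and then $T\ge p$. The smallest permitted value $c=1/\nu_{\min}$ corresponds to $C$ having largest eigenvalue one. We write $R(\mu)$ for the risk of $\delta$ in the standard case, where $C=I$.

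**Lemma 2.1.** *Let $\mathcal R=R(\theta,\delta^*)/\operatorname{tr}\Sigma Q$.*

(a) $\mathcal R=E\|C^{-1/2}Z+g(Y)\|^2/T$.

(b) *For a minimax prior, $\|g(y)\|\le(1+\sqrt2)\sqrt p$ for all $y$.*

(c) *For a minimax prior, $\mathcal R=1+E\psi(Y)/T$, where*
$$\psi=\|g\|^2+2\nabla\cdot g=4\,\frac{\nabla^2\sqrt m}{\sqrt m}\ \ge-2p.$$

*Proof.* Since $cQ=\Sigma^{-1}B\Sigma^{-1}$, we have $c\operatorname{tr}\Sigma Q=T$. With $Y=B^{-1/2}X$,
$$cL(\theta,\delta^*)=\|B^{1/2}\Sigma^{-1}(\delta^*-\theta)\|^2=\|C^{-1}(Y-\mu)+g(Y)\|^2 .$$
This gives (a).

The Jacobian of $\delta$ is the posterior covariance matrix. Hence $\nabla\cdot g\ge-p$ and $(\delta(x)-\delta(y))'(x-y)\ge0$. Fix $y$, let $e$ be a unit vector in the direction of $g(y)$, and put $\mu=y+\sqrt p\,e$ and $x=\mu+Z$. By minimaxity and the Cauchy–Schwarz inequality,
$$\sqrt p\,\|g(y)\|\le E(\delta(x)-y)'(x-y)=p+E(\delta(x)-\mu)'(x-y)\le p+\sqrt2\,p .$$
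This gives (b).

Since $g$ is bounded, integration by parts against cutoff functions shows that the trace of the posterior covariance is integrable under any nonsingular normal law. So are all its entries, and Stein's identity gives (c). □

Thus minimaxity in the standard case says that $\psi$ is nonpositive after smoothing with covariance $I$. A Bayes transfer smooths it less.

**Theorem 2.1.** *Let $\pi$ be a minimax prior.*

(a) *If $c\le1/\nu_{\max}$, the pseudo-Bayes estimator $\delta^*$ is minimax.*

(b) *All Bayes transfers of $\delta$ are minimax if and only if $\sqrt m$ is superharmonic.*

(c) *Every Bayes transfer has $\mathcal R\le(2+\sqrt2)^2<12$.*

*Proof.* In (a), $C\ge I$, so $Y$ is distributed as $Z$ plus an independent random vector. Condition on that vector and use minimaxity.

Sufficiency in (b) is Strawderman's result, and is immediate from Lemma 2.1(c). For necessity, take $C=\varepsilon I$ and let $\varepsilon\to0$. Fatou's lemma gives $\psi(\mu)\le0$.

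Part (c) follows from $\sqrt{\mathcal R}\le1+\|g(Y)\|_2/\sqrt T$. □

For a spherically symmetric prior write $g(y)=-\ell(s)y$, $r=s\ell$ and $q=\ell(r-2p)$. Then
$$\psi=q-4s\ell'=q+4\ell-4r'. \tag{2.1}$$
For a scale mixture, $\ell(s)=E[\lambda\mid s]$ lies in $(0,1]$ and is nonincreasing.

**Example 2.1** (Strawderman, 1971). Let $b=\frac78(p-2)$ and $0<\lambda_0\le\frac12$. Let $m_1$ be a positive multiple of
$$\int_0^{\lambda_0}\lambda^{b-1}e^{-\lambda s/2}\,d\lambda .$$
The mixing density is proportional to $\lambda^{b-1-p/2}$ on $(0,\lambda_0)$, and is integrable for $p\ge5$. Subscripts on $\delta,g,\ell,r,\psi$ and $R$ will indicate the marginal being used.

The function $r_1(s)/2$ is the mean of a gamma variable of shape $b$ conditioned to lie below $\lambda_0s/2$. Hence $r_1$ is increasing and at most $2b$. Integrating the derivative of $\lambda^b(\lambda_0-\lambda)e^{-\lambda s/2}$ over $(0,\lambda_0)$ gives $b\lambda_0\le(b+1+\lambda_0s/2)\ell_1$. Therefore
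$$r_1\le\tfrac74(p-2),\qquad \frac{\lambda_0p}{4(p+s)}\le\ell_1\le\lambda_0. \tag{2.2}$$
By (2.1), $\psi_1\le-(p-2)\ell_1/4$, and Jensen's inequality gives
$$R_1(\mu)\le p-\frac{\lambda_0\,p(p-2)}{16(2p+\|\mu\|^2)}. \tag{2.3}$$

The priors constructed below all have marginals $m=m_0+m_1$. With $w=m_0/m$ we have $\delta=w\delta_0+(1-w)\delta_1$. In the standard case, put $L_i=\|\delta_i(Y)-\mu\|^2$. By convexity,
$$R(\mu)\le E[wL_0+(1-w)L_1]\le R_1(\mu)+E[wL_0]. \tag{2.4}$$
In the standard case we also have
$$Ee^{-\varepsilon S}\le\exp\{-\varepsilon\|\mu\|^2/(1+2\varepsilon)\}. \tag{2.5}$$

The next theorem shows that a single mixing density defeats every loss and every permitted $c$, apart from the trivial transfer.

**Theorem 2.2.** *Let $p\ge3$.*

(a) *There is a mixing density $h$ on $(0,1)$, proper if $p\ge5$, whose Bayes estimator is admissible and minimax in the standard case, and for which no Bayes transfer with $cQ\ne\Sigma^{-1}$ is minimax.*

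(b) *The ratio $\mathcal R$ is unbounded over $C\le I$ and over spherically symmetric pseudo-marginals whose estimators are minimax in the standard case.*

*Proof.* (a) For $\tau\ge0$ let
$$h_\tau(\lambda)=\lambda^{b-1-p/2}\,1\{0<\lambda<\tfrac12\}+\tau\,1\{\tfrac12\le\lambda<1\}.$$
The two terms give $m_1$ and $m_0$, respectively. Let $R^\tau$ be the risk in the standard case. Since $\|\delta(y)\|\le\|y\|$, the function $R^\tau(\mu)$ is jointly continuous.

As $\tau\to\infty$, $R^\tau(\mu)$ tends to the risk of $\delta_0$. That risk is unbounded in $\mu$, because $\|\delta_0(y)\|\le\|y\|/2$. The set of $\tau$ giving a minimax estimator is therefore compact. It contains 0 by (2.3). Let $\tau^*$ be its largest element, and put $h=h_{\tau^*}$.

For $\tau\le\tau^*+1$ we have $m_0\le Ke^{-s/4}$ and $m_1\ge e^{-s/8}/K$. Hence $wL_0\le K(1+\|\mu\|^2)e^{-S/16}$. By (2.3)–(2.5), there is a ball outside which
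$$R^\tau(\mu)<p\qquad\text{for all }\tau\le\tau^*+1. \tag{2.6}$$
If $R^{\tau^*}<p$ held on the closed ball as well, continuity would allow $\tau^*$ to be increased. So $R^{\tau^*}(\mu_0)=p$ for some $\mu_0$.

Now let $C\le I$, $C\ne I$, and suppose the transfer is minimax. The continuous function $F(\mu)=E\psi(\mu+C^{1/2}Z)$ is then nonpositive, and
$$R^{\tau^*}(\mu)-p=EF\big(\mu+(I-C)^{1/2}Z\big).$$
Taking $\mu=\mu_0$ shows that $F$ vanishes on the affine space $\mu_0+\operatorname{range}(I-C)$. The same identity then gives $R^{\tau^*}=p$ on this unbounded set, contradicting (2.6).

Finally, Brown (1971) shows that a spherically symmetric generalized Bayes estimator with bounded risk is admissible if $\int_1^\infty s^{-p/2}m(s)^{-1}ds=\infty$. This applies because $m(s)\le Ks^{-b}$ and $b\ge p/2-1$.

(b) Let $f\not\equiv0$ be smooth, spherically symmetric and supported in the unit ball. For $0<\varepsilon\le1$ put $f_\varepsilon(y)=\eta\varepsilon^{1-p/2}f(y/\varepsilon)$ and $m=m_1e^{f_\varepsilon}$.

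The integral of $\|\nabla f_\varepsilon\|^2$ does not depend on $\varepsilon$. In the standard case it follows that
$$\|\nabla f_\varepsilon(Y)\|_2\le K\eta\exp\{-(\|\mu\|-1)_+^2/4\}.$$
By (2.3) and Minkowski's inequality, one small $\eta>0$ makes $\delta$ minimax for all $\varepsilon$. For $C=\varepsilon^2I$ and $\mu=0$, however, $\|\nabla f_\varepsilon(Y)\|_2/\sqrt T$ is a positive multiple of $\varepsilon^{1-p/2}$. Since $g_1$ is bounded, $\mathcal R\to\infty$ as $\varepsilon\to0$. □

## 3. Some Estimates for Large $p$

From now on $C\le I$. When only $S$ is involved, we may rotate so that $C=\operatorname{diag}(C_1,\dots,C_p)$. At least $p/2$ of the $C_i$ satisfy $C_i\ge p/(2T)$. The mean and variance of $S$ are $t=\operatorname{tr}C+\|\mu\|^2$ and $\sigma^2=2\operatorname{tr}C^2+4\mu'C\mu$. They satisfy
$$t\ge p^2/T,\qquad 2p^3/T^2\le\sigma^2\le4t. \tag{3.1}$$

The first lemma removes the derivative in (2.1), however ill conditioned $C$ may be.

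**Lemma 3.1.** *For a spherically symmetric minimax prior and $p\ge20$,*
$$\Big|\,\mathcal R-1-\frac{E[q(S)+4\ell(S)]}{T}\Big|\le Kp^{-3/2}\|r(S)\|_2 .$$

*Proof.* Let $J=\{i:C_i\ge p/(2T)\}$ and $n=|J|\ge p/2$. Put $U=(Y_i/\sqrt{C_i})_{i\in J}=\omega+Z_J$. Stein's identity for the vector field $r(s)y_J/\|y_J\|^2$ gives
$$2Er'(S)=E\Big[r(S)\,\frac{U'Z_J-n+2}{\|Y_J\|^2}\Big].$$
Here $\|Y_J\|^2\ge p\|U\|^2/(2T)$ and $\|U'Z_J-n+2\|_4\le K(n+\|\omega\|^2)^{1/2}$. If $N$ is Poisson with mean $\|\omega\|^2/2$, then, since $n\ge10$,
$$E\|U\|^{-8}=E\prod_{j=1}^4(n+2N-2j)^{-1}\le\min(Kn^{-4},\|\omega\|^{-8}).$$
Hölder's inequality gives $|Er'(S)|\le KTp^{-3/2}\|r(S)\|_2$. Now use (2.1). □

The second lemma consists of a standard Bernstein bound and a standard saddlepoint estimate.

**Lemma 3.2.** (a) *For $x>0$, $P(|S-t|\ge x)\le2\exp\{-x^2/(2\sigma^2+4x)\}$.*

(b) *If $T=O(p)$ and $t=O(p)$, the density $f$ of $S$ satisfies*
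$$f(t+x)=\frac{1+o(1)}{\sqrt{2\pi}\,\sigma}\,e^{-x^2/(2\sigma^2)}$$
*uniformly for $|x|\le K\sqrt{p\log p}$, for each fixed $K$.*

*Proof.* The cumulant generating function of $S$ is
$$\Lambda(z)=\sum_i\Big\{-\tfrac12\log(1-2C_iz)+\frac{\mu_i^2z}{1-2C_iz}\Big\}.$$
For real $|z|<1/2$ we have $\Lambda(z)-tz\le\sigma^2z^2/\{2(1-2|z|)\}$. Chernoff's bound with $|z|=x/(\sigma^2+2x)$ gives (a).

In (b), $\sigma^2$ is of exact order $p$ by (3.1). Also $\Lambda(z)=tz+\sigma^2z^2/2+O(p|z|^3)$ for complex $|z|\le1/4$. By inversion,
$$\sigma f(t+x)=\frac1{2\pi}\int e^{\Lambda(z)-z(t+x)}\,dv,\qquad z=\frac{x}{\sigma^2}+\frac{iv}{\sigma}.$$
For fixed $v$ the exponent is $-x^2/(2\sigma^2)-v^2/2+o(1)$. Half of the $C_i$ are bounded away from zero. So the modulus of the integrand is at most its value at $v=0$ times
$$(1+\varepsilon v^2/p)^{-p/8}\le(1+\varepsilon v^2/8)^{-1}.$$
Dominated convergence gives (b). □

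The third lemma will be used to verify minimaxity in the standard case.

**Lemma 3.3.** *Let $m=m_0+m_1$, with $m_1$ as in Example 2.1 and $\lambda_0$ independent of $p$. Suppose $\|\delta_0\|\le2\sqrt p$ and $w\le\exp(Kp-s/8)$. There are constants $M,\varepsilon>0$ such that, for large $p$,*

(a) *$R(\mu)<p$ if $\|\mu\|^2\ge Mp$;*

(b) *$R(\mu)-p\le E[w(L_0-p)]-\varepsilon p\,E[1-w]+e^{-\varepsilon p}$ if $\|\mu\|^2\le Mp$.*

*Proof.* By (2.5), $E[wL_0]\le(2\sqrt p+\|\mu\|)^2\exp(Kp-\|\mu\|^2/10)$. Together with (2.3) and (2.4), this gives (a) for large $M$.

For (b), write $L_1=\|Z\|^2-\ell_1(2Z'Y-r_1)$. Outside an event of exponentially small probability, $\|Z\|^2/p$ and $Z'Y/p$ are within any prescribed distance of one, and $S\le(M+2)p$. There (2.2) gives $L_1\le(1-\varepsilon)p$. Since $\|L_1\|_2=O(p)$, the exceptional event contributes an exponentially small amount. Apply the first inequality of (2.4). □

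## 4. The Case of Spherically Symmetric Priors

In the standard case, $\|Y\|^2$ is rarely much smaller than $p$, whatever the mean. A minimax estimator may therefore expand small observations, and a transfer can make such observations typical. The following theorem gives the exact asymptotic cost.

**Theorem 4.1.** *As $p\to\infty$, $\Gamma_p^{\rm sph}\to81/64$. The limit is unchanged if the priors are required to be proper and $c=1/\nu_{\min}$.*

For the lower bound we need a way of completing a compactly supported prior to a minimax prior.

**Lemma 4.1.** *For each $p$ let $\pi_0$ be a probability measure on $\{\|\xi\|\le2\sqrt p\}$, and put $H=-(2/p)\log m_0$. Suppose $\gamma,\eta>0$ are such that, in the standard case,*
$$P\big(H(Y)\le\gamma+\eta,\ L_0>(1-\eta)p\big)\to0\quad\text{whenever }\|\mu\|=O(\sqrt p). \tag{4.1}$$
*Then for large $p$ there is a scale mixture $\pi_1$ of finite mass such that $\pi_0+\pi_1$ is a minimax prior and $1-w\le\exp\{-p(\gamma-H)/2\}$.*

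*Proof.* Choose $\lambda_0\le1/4$ with $\lambda_0(2\gamma+2\eta+8)\le\eta/2$. Normalize $m_1$ by $m_1(0)=e^{-\gamma p/2}$. Then
$$e^{-(\gamma p+\lambda_0s)/2}\le m_1\le e^{-\gamma p/2},$$
which gives the bound on $1-w$.

The support condition gives $s/p\le(\sqrt H+2)^2\le2H+8$. Using $w\le m_0/m_1$, we obtain $w\le\exp\{(\gamma+4)p/2-s/8\}$ everywhere, and $w\le e^{-\eta p/4}$ where $H>\gamma+\eta$.

Thus Lemma 3.3 applies. Uniformly for $\|\mu\|^2\le Mp$ we have $L_0=O(p)$, so (4.1) gives $E[w(L_0-p)]\le-\eta pEw+o(p)$. Hence $R(\mu)-p\le-\min(\eta,\varepsilon)p+o(p)<0$. □

We also use the following consequence of Laplace's method. Let $e$ be uniform on the unit sphere of $R^n$, so that $e_1$ has density proportional to $(1-x^2)^{(n-3)/2}$. Tilt its law by $\exp(n\kappa_ne_1)$, where $\kappa_n\to\kappa>0$ as $n\to\infty$. Let $x\in(0,1)$ solve $x/(1-x^2)=\kappa$. Then
$$\text{the tilted mean of }e_1\to x,\qquad n^{-1}\log E\exp(n\kappa_ne_1)\to\kappa x+\tfrac12\log(1-x^2). \tag{4.2}$$
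For $\beta,u>0$, let $a_\beta(u)$ be the positive root of $a+a^2u=\beta$.

*Proof of Theorem 4.1. Lower bound.* Let $\pi_0$ be uniform on $\{\|\xi\|^2=\beta p\}$, with $\beta<2$ close to 2. If $s/p\to u>0$, then (4.2) with $\kappa=\sqrt{\beta u}$ gives
$$\delta_0(y)=(a_\beta(u)+o(1))\,y,\qquad H(y)\to H_\beta(u)=u+\beta-2ua_\beta(u)+\log\frac{\beta}{a_\beta(u)}.$$
The function $a_\beta$ is decreasing, and $H_\beta'=1-a_\beta>0$ on $[1,\infty)$. At $\beta=2$,
$$a_2(\tfrac38)=\tfrac43,\quad H_2(\tfrac38)=\tfrac{11}8+\log\tfrac32<2,\qquad a_2(3)=\tfrac23,\quad H_2(3)=1+\log3>2.05 .$$
Take $\beta$ so close to 2 that $H_\beta(3/8)<2$, $H_\beta(3)>2.05$ and $a_\beta(3)\ge1/2$.

We verify (4.1) with $\gamma=2$ and $\eta=\min\{0.05,(1-a_\beta(1))/4\}$. Along a subsequence, $S/p\to u\ge1$ in probability. If $u\ge3$, the limit of $H(Y)$ exceeds $\gamma+\eta$. If $u\le3$, then with $a=a_\beta(u)$,
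$$L_0/p\to1-(1-a)\{2-(1-a)u\}\le1-(1-a_\beta(1))/2<1-\eta .$$
Lemma 4.1 therefore gives a proper, spherically symmetric minimax prior.

Now take $C=\operatorname{diag}(1,\frac38,\dots,\frac38)$ and $\mu=0$. In probability, $S/p\to3/8$, hence $w\to1$, and
$$\|C^{-1/2}Z+g(Y)\|^2/T\to\{1+\tfrac38(a_\beta(\tfrac38)-1)\}^2 .$$
Apply Fatou's lemma and let $\beta\uparrow2$. The right side tends to $(9/8)^2$.

*Upper bound.* For a spherically symmetric minimax prior write
$$\delta(y)=a(s)y=d(\|y\|)\,y/\|y\|.$$
Thus $a=1-\ell$. The function $d$ is nonnegative and nondecreasing, since the Jacobian of $\delta$ is nonnegative definite. We derive two consequences of minimaxity.

First, let $\rho\ge\sqrt p$, and consider the standard case with $\|\mu\|^2=\rho^2-p$. Put $\zeta=Z'Y/\|Y\|$. Minimaxity says that
$$\big\|\,d(\|Y\|)-\|Y\|+\zeta\,\big\|_2\le\|\zeta\|_2 .$$
We have $\big\|\,\|Y\|-\rho\,\big\|_4\le\|S-\rho^2\|_4/\rho\le K$. Also $|\zeta|\le\|Z\|$ and
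$$\rho\zeta-p=(Z'\mu+\|Z\|^2-p)+\zeta(\rho-\|Y\|),$$
so $\|\zeta-p/\rho\|_2\le K$. Hence
$$\big\|\,d(\|Y\|)-\rho+p/\rho\,\big\|_2\le p/\rho+K.$$
With probability at least $1-K/\sqrt p$, $\|Y\|$ lies within $p^{1/4}$ of $\rho$. Since $d$ is monotone and $p/\rho\le\sqrt p$, it follows that
$$d(\rho-p^{1/4})\le\rho+K,\qquad d(\rho+p^{1/4})\ge\rho-2p/\rho-K.$$
Using also $d\ge0$, we obtain for all $\rho>0$
$$\rho-2p/\rho-Kp^{1/4}\le d(\rho)\le\max(\rho,\sqrt p)+Kp^{1/4}. \tag{4.3}$$

Second, let $V(s)=E[\|\xi\|^2\mid y]$. This function is nondecreasing, because the noncentral chi-square family has monotone likelihood ratio. Moreover
$$V=\|\delta\|^2+\nabla\cdot\delta=a^2s+(p-1)a+d'\ge a^2s+(p-1)a.$$
Minimaxity at the origin gives $EV(\|Z\|^2)=E\|\delta(Z)\|^2+EZ'\delta(Z)\le2p$. Hence
$$a(s)^2s+(p-1)a(s)\le\frac{2p}{P(\chi^2_p\ge s)}. \tag{4.4}$$
By (4.4) for $s\le p/2$, and Lemma 2.1(b) for $s\ge p/2$, the function $\ell$ is uniformly bounded. So is $q/p=\|g\|^2/p-2\ell$.

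Now take any sequence of such priors, matrices $C$ and means $\mu$. Passing to a subsequence, assume $t/p\to u\in[0,\infty]$. By (3.1), $S/p\to u$ in probability.

If $u=\infty$, then (4.3) and Lemma 2.1(b) give $\|g(Y)\|_2=o(\sqrt p)$. Hence $\mathcal R\to1$.

If $u<\infty$, then $\|r(S)\|_2=O(p)$, since $|r|=\|g\|\sqrt s$. Lemma 3.1 and (3.1) give
$$\mathcal R=1+\frac pT\,E\Big[(a-1)^2\frac Sp+2(a-1)\Big]+o(1),\qquad \frac pT\le\min\Big(1,\frac tp\Big),$$
where $a=a(S)$ and the integrand is uniformly bounded. For $u=0$ this gives $\mathcal R\to1$. For $u\ge1$, (4.3) confines $a(S)$ asymptotically to $[1-2/u,1]$, so $\limsup\mathcal R\le1$.

For $0<u<1$, (4.4) confines $a(S)$ asymptotically to $[0,a_2(u)]$, where $a_2(u)>1$. The integrand is convex in $a$ and asymptotically negative at $a=0$. Therefore
$$\limsup\mathcal R\le\{1+u(a_2(u)-1)\}^2=\Big(\frac{1+\sqrt{1+8u}}2-u\Big)^2\le\Big(\frac98\Big)^2,$$
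the maximum being attained at $u=3/8$. □

Without spherical symmetry the loss is strictly larger.

**Example 4.1.** We show that $\liminf\Gamma_p\ge4/3$. Let $k=\lfloor\sqrt p\rfloor$ and $0<\beta<1$. Let $\pi_0$ be uniform on the sphere of radius $\sqrt{\beta p}$ in the space of the first $k$ coordinates.

The Kullback–Leibler divergence of the posterior from $\pi_0$ is nonnegative. This gives $\|g_0(y)\|^2\le E[\|\xi-y\|^2\mid y]\le pH(y)$. In the standard case with $\|\mu\|=O(\sqrt p)$,
$$L_0=\|g_0\|^2+2Z'(\delta_0-\mu)-\|Z\|^2\le p\{H-1+o_P(1)\},$$
because $\delta_0$ lies in a fixed $k$-dimensional space and has norm at most $\sqrt p$. So (4.1) holds with $\gamma=(3+\beta)/2$ and $\eta=(1-\beta)/5$. Lemma 4.1 gives a proper minimax prior.

Take $\mu=0$ and $C=(2k/p)I_k\oplus I_{p-k}$, so that $T\sim3p/2$. In probability, $H(Y)\to1+\beta<\gamma$, and hence $w\to1$. Apply (4.2) with $n=k$ and $\kappa=\sqrt{2\beta}$. The vector $C^{-1/2}Z+g(Y)$ then has norm $\sqrt p\,(2^{-1/2}+\sqrt\beta\,x+o_P(1))$.

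As $\beta\uparrow1$, $x\to2^{-1/2}$. Fatou's lemma gives $\liminf\Gamma_p\ge2/(3/2)=4/3$.

## 5. The Case of Scale Mixtures of Normals

The estimator of a scale mixture never expands an observation, so the effect in Section 4 is absent. It can, however, shrink too much on a short interval of values of $s$. In the standard case this is offset by a rare fluctuation of $S$ into a region of large savings. A transfer can make that fluctuation rarer.

Throughout this section, $\Delta=\sqrt{p\log p}$.

**Theorem 5.1.** *As $p\to\infty$,*
$$\Gamma_p^{\rm mix}=1+\Big(\frac3{\sqrt8}+o(1)\Big)\sqrt{\frac{\log p}{p}}.$$
*The same holds if the mixing measures on $(0,1]$ are required to be proper and $c=1/\nu_{\min}$.*

The upper bound rests on the following lemma, which says that overshrinkage at one point forces savings to its right.

**Lemma 5.1.** *Consider a minimax scale mixture, with $p$ larger than an absolute constant.*

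(a) *Suppose $r(s_1)>2p$. Put $\lambda=\ell(s_1)$, $t_0=2p/\lambda<s_1$, and $D(s)=\lambda^2(s-t_0)-q(s)$. Let $S_0$ be noncentral $\chi^2_p$ with mean $t_0+\sqrt{t_0}$. Then $0\le D(s)\le2\lambda^2s$ for $s>s_1$, and*
$$E[D(S_0);\,S_0>s_1]\ge\tfrac12\lambda^2\sqrt{t_0}.$$

(b) *For all $s$, $r(s)\le2p+K\Delta$.*

*Proof.* Since $\ell'\le0$, (2.1) gives $\psi\ge q$. Minimaxity therefore gives $Eq(S_0)\le0$, that is, $ED(S_0)\ge\lambda^2\sqrt{t_0}$. Now
$$D(s)=(\lambda-\ell(s))\{(\lambda+\ell(s))s-2p\}.$$
Monotonicity of $\ell$ gives the stated bounds for $s>s_1$. It also gives $D\le0$ on $[t_0/2,s_1]$ and $D\le2p$ on $[0,t_0/2)$.

By Lemma 3.2(a), the last interval contributes at most $4pe^{-\varepsilon t_0}$. Since $\lambda=2p/t_0$ and $t_0\ge2p$, this is at most $\lambda^2\sqrt{t_0}/2$ for large $p$. This proves (a).

Part (a) gives $E[S_0;S_0>s_1]\ge\sqrt{t_0}/4$. By the Cauchy–Schwarz inequality, $P(S_0>s_1)\ge1/(Kt_0)$. Lemma 3.2(a) then gives $s_1-t_0\le K\sqrt{t_0\log t_0}$. Hence
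$$r(s_1)-2p=\lambda(s_1-t_0)\le Kp\sqrt{(\log t_0)/t_0}\le K\Delta,$$
which proves (b). □

*Proof of Theorem 5.1. Upper bound.* By Lemma 5.1(b), $r\le3p$ and $q\le K\ell\Delta$. By Lemma 3.1, $\mathcal R=1+Eq(S)/T+O(p^{-1/2})$. So it suffices to show, for any sequence of minimax scale mixtures, matrices $C$ and means $\mu$, that
$$\limsup\ \frac pT\cdot\frac{Eq(S)}{\Delta}\le\frac3{\sqrt8}. \tag{5.1}$$
We pass to subsequences freely.

If $p/T\to0$, the left side is nonpositive. The same is true if $t/p\to\infty$, since $\ell\le\min(1,3p/s)$. Assume therefore that $p/T\to u>0$ and $t=O(p)$. By (3.1), we may assume that $\sigma/\sqrt p\to\alpha$, with $\sqrt2\,u\le\alpha<\infty$.

Put $s_1=t-\sqrt p\,(\log p)^{1/4}$, which is positive by (3.1). Let $\lambda=\ell(s_1)$ and $t_0=2p/\lambda$. Since $P(S\le s_1)\to0$,
$$Eq(S)\le E[q(S);S>s_1]+o(\Delta).$$
If $s_1\le t_0$, then $q(s)\le s-s_1$ for $s>s_1$. Hence $Eq(S)\le o(\Delta)$, and (5.1) holds.

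Suppose $s_1>t_0$. Then $\lambda\ge2p/t$ is bounded away from zero, and $s_1-t_0=O(\Delta)$ by Lemma 5.1(b). We may assume that $\lambda\to\lambda_*\in(0,1]$ and $(t-t_0)/\Delta\to x\ge0$. In the notation of Lemma 5.1,
$$Eq(S)\le(\lambda_*^2x+o(1))\Delta-E[D(S);S>s_1]. \tag{5.2}$$
Also $\operatorname{Var}(S_0)/p\to\alpha_0^2$, where $\alpha_0=(8/\lambda_*-2)^{1/2}$.

If $x\le(\alpha_0-\alpha)_+$, drop the last term of (5.2). The left side of (5.1) is at most
$$\lambda_*^2\,u\,(\alpha_0-\sqrt2\,u)_+\le\frac{\lambda_*^2\alpha_0^2}{4\sqrt2}=\frac{8\lambda_*-2\lambda_*^2}{4\sqrt2}\le\frac3{\sqrt8}.$$

If $x>(\alpha_0-\alpha)_+$, choose $z_1>\alpha_0$ with $(z_1-x)/\alpha<z_1/\alpha_0$, and put $s_2=t_0+z_1\Delta$. By Lemma 3.2(a),
$$E[S_0;S_0>s_2]\le p^{\,1-z_1^2/(2\alpha_0^2)+o(1)}=o(\sqrt p).$$
Lemma 5.1(a) therefore gives
$$E[D(S_0);\,s_1<S_0\le s_2]\ge\varepsilon\sqrt p. \tag{5.3}$$
In particular $s_1<s_2$, so $x\le z_1$.

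The inequality $(z-x)/\alpha<z/\alpha_0$ holds at $z=x$ and at $z=z_1$, and hence between them. By Lemma 3.2(b), the ratio of the density of $S$ to that of $S_0$ at $t_0+z\Delta$ is
$$p^{\,z^2/(2\alpha_0^2)-(z-x)^2/(2\alpha^2)+o(1)},$$
uniformly for bounded $z$. This ratio is therefore at least a fixed positive power of $p$ throughout $[s_1,s_2]$.

By (5.3), $E[D(S);S>s_1]/\Delta\to\infty$. Then (5.2) shows that $Eq(S)<0$ for large $p$. This completes the proof of (5.1).

*Lower bound.* Fix $x_0$ with $\sqrt6/2<x_0<\sqrt6$, and put $s_0=2p+x_0\Delta$. Let $m_0=e^{-s/2}$, which corresponds to an atom at $\lambda=1$. Take $m_1$ from Example 2.1 with $\lambda_0=1/2$, normalized so that $m_1(s_0)=m_0(s_0)$. The mixing measure of $m_0+m_1$ is finite.

The derivative of $\log(m_0/m_1)$ is $-(1-\ell_1)/2\le-1/4$. Hence
$$w\le\min\{\tfrac12,e^{-(s-s_0)/4}\}\quad(s\ge s_0),\qquad 1-w\le e^{-(s_0-s)/4}\quad(s\le s_0). \tag{5.4}$$

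We first show that this is a minimax prior for large $p$. Here $\delta_0=0$, and Lemma 3.3 applies. It remains to check, for $\|\mu\|^2\le Mp$, that
$$(\|\mu\|^2-p)Ew-\varepsilon pE[1-w]+e^{-\varepsilon p}<0 .$$
There are three ranges.

(i) If $\|\mu\|^2\le p-\sqrt p$, the left side is at most $-\sqrt p+e^{-\varepsilon p}$.

(ii) Let $p-\sqrt p\le\|\mu\|^2\le p+3\Delta$. The first term is at most $3\Delta$. The probability $P(S\ge s_0)$ is smallest at the left endpoint, where $\sigma^2\sim6p$. Integrating Lemma 3.2(b) over $[s_0,s_0+\sqrt p]$ gives
$$pE[1-w]\ge\tfrac12\,p\,P(S\ge s_0)\ge p^{\,1-x_0^2/12+o(1)}.$$
This is of larger order than $\Delta$, because $x_0^2<6$.

(iii) If $p+3\Delta\le\|\mu\|^2\le Mp$, then $Ew\to0$ uniformly, by (5.4) and Chebyshev's inequality. The left side is $-\varepsilon p+o(p)$.

Thus the prior is minimax. For the transfer, take $u=\sqrt3/2$ and
$$C=\operatorname{diag}(p^{-1/2},1,u,\dots,u).$$
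Fix $0<x<x_0-\sqrt6/2$, and choose $\mu$ on the first axis so that $t=2p+x\Delta$. Then $T\sim p/u$ and $\sigma^2\sim3p/2$.

Since $w\le\ell\le1$, we have $\psi\ge q\ge s-2p-2s(1-w)$. By (5.4), $1-w\le p^{-2}$ for $s\le s_0-8\log p$. Lemma 3.2(a) therefore gives
$$E[S(1-w)]\le p^{\,1-(x_0-x)^2/3+o(1)}+o(1)=o(\sqrt p),$$
because $(x_0-x)^2>3/2$. Hence $\mathcal R\ge1+(ux+o(1))\Delta/p$.

Finally let $x_0\uparrow\sqrt6$ and $x\uparrow\sqrt6/2$. Then $ux\to3/\sqrt8$. □

## 6. Summary and Conclusions

We have examined what remains of minimaxity when a prior that is minimax for $\Sigma=Q=I$ is carried to general $\Sigma$ and $Q$ by rescaling its marginal. The conclusions, for $p\ge3$, are as follows.

(a) The superharmonicity hypothesis in Strawderman's theorem cannot be weakened: it is necessary for all Bayes transfers of a prior to be minimax. There is a scale mixture, admissible and minimax in the standard case and proper for $p\ge5$, that loses minimaxity under every Bayes transfer with $cQ\ne\Sigma^{-1}$.

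(b) For scale mixtures of normals, the stated extension holds asymptotically. The worst relative excess over the minimax risk is $(1+o(1))\sqrt{9\log p/(8p)}$ as $p\to\infty$.

(c) For spherically symmetric priors it fails even asymptotically. The worst ratio to the minimax risk tends to $81/64$.

(d) For arbitrary priors the worst ratio is below 12, and its lower limit is at least $4/3$. We have not determined its limit. For pseudo-marginals the ratio is unbounded in every dimension.

Taking $c\le1/\nu_{\max}$ does preserve minimaxity for every minimax prior, but the resulting estimator is then only guaranteed to be pseudo-Bayes. This range of $c$ meets the range of Bayes transfers only when $Q$ is proportional to $\Sigma^{-1}$.
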